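# A SHORT CONVERGENCE PROOF FOR A SMOOTHING SQP METHOD WITH LINEAR SECOND-ORDER CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Yamamura, Okuno, Hayashi and Fukushima for their smoothing sequential quadratic programming (SQP) method. The theorem assumes bounded iterates, bounded and uniformly positive definite Hessian approximations, and bounded inverses of certain constraint Jacobians. It asserts that an accumulation point is B-stationary if it is nondegenerate in every cone block. Our proof writes the smoothed projection as an average of exact projections and passes to the limit in the Armijo test at one fixed step size. It needs no explicit Jacobian formulas and no calculus of normal cones. An example shows that, for a product of cones, the nondegeneracy hypothesis must be read block by block.

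**Key words:** *second-order cone complementarity, sequential quadratic programming, smoothing, B-stationarity*

**Mathematics Subject Classification:** *65K05, 90C30, 90C33*

## 1 Introduction

This paper concerns the mathematical program with second-order cone (SOC) complementarity constraints

$$\begin{array}{ll}\underset{x,y,z}{\text{Minimize}} & f(x,y)\\ \text{subject to} & Ax\le b,\quad z=Nx+My+q,\\ & \mathcal K\ni y\perp z\in\mathcal K.\end{array}\tag{1.1}$$

The variables are $x\in\mathbb R^n$ and $y,z\in\mathbb R^m$, and $f$ is continuously differentiable. The cone is $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_\ell}\subseteq\mathbb R^m$, where $m_i\ge2$ and $\mathcal K^{m_i}=\{(s_1,s_2)\in\mathbb R\times\mathbb R^{m_i-1}\mid\|s_2\|\le s_1\}$.

For complementarity over the nonnegative orthant, smoothing was combined with SQP by Fukushima, Luo and Pang [3] and by Jiang and Ralph [6]. Xu, Ye and Zhang [12] treated general locally Lipschitz constraints. Their method reduces the smoothing parameter only when the search direction is short, and their conclusion concerns those iterations.

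For SOC complementarity, Yan and Fukushima [14] studied a method that solves each smoothed problem exactly, and Liang et al. [7] recently analyzed an augmented Lagrangian method. Yamamura, Okuno, Hayashi and Fukushima [13] proposed to take a single SQP step for each value of the smoothing parameter. Their main result [13, Theorem 6.1] says that, under the boundedness conditions of Assumption 1 below, every nondegenerate accumulation point is B-stationary. Theirs is the only earlier proof that we know.

We prove the same theorem for the same algorithm. We keep the outline of [13], in which the multipliers are bounded, the penalty parameter settles, and the search directions vanish. Its technical parts are replaced by three observations.

1. The smoothed projection is an average of exact projections along a line. The estimates we need then follow from nonexpansiveness and dominated convergence. This replaces the Jacobian computations and cone inequalities in [13, Propositions 2.3 and 4.5–4.9].
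2. A step size that passes the Armijo test strictly at a limit point also passes it at nearby iterates. We fix the step first and let $k\to\infty$ afterwards. This removes the simultaneous limit and the componentwise case analysis of [13, Lemma 6.2].
3. One variational inequality for the subproblem gives descent, a bound on the directions and, in the limit, B-stationarity. This removes the normal cone calculus of [13, Lemmas 3.4–3.6 and Proposition 3.7].

These tools have precedents. The integral form of the scalar smoothing function is due to Chen and Mangasarian [1]. Sun and Qi [11] and Qi and Sun [9] smoothed projection equations for general convex sets by convolution, and we do not claim the averaging formula as new. Limits of smoothed Jacobians are the subject of the Jacobian consistency property of Chen, Qi and Sun [2]. The descent estimate for the $\ell_1$ penalty function goes back to Han [5], and the persistence of an Armijo step is a classical device; see Polak [8]. Our contribution is the short proof obtained by combining them. The only facts about SOCs that we quote are the two in (2.1).

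Section 2 fixes the definitions, and Section 3 treats the smoothing function. Section 4 recalls the algorithm, and Section 5 proves the theorem. Section 6 gives an example concerning the nondegeneracy hypothesis, and Section 7 concludes.

We write $w=(x,y,z)$ and regard $f$ as a function of $w$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, $F'$ is the Jacobian of a map $F$, and $a_+=\max\{a,0\}$. The $i$-th block of $s\in\mathbb R^m$ is $s^i\in\mathbb R^{m_i}$. The vector $e\in\mathbb R^m$ has $(1,0,\dots,0)$ in every block.

## 2 Preliminaries

### 2.1 Spectral Factorization and Natural Residual

A block $(s_1,s_2)$ can be written as $\lambda_1c^1+\lambda_2c^2$, with spectral values and spectral vectors

$$\lambda_j=s_1+(-1)^j\|s_2\|,\qquad c^j=\tfrac12\big(1,(-1)^j\xi\big)\qquad(j=1,2).$$

Here $\xi=s_2/\|s_2\|$ if $s_2\neq0$, and $\xi$ is any unit vector otherwise. Let $\Pi$ be the Euclidean projection onto $\mathcal K$. Like every projection onto a closed convex set, it is nonexpansive. The natural residual is $\Phi(w):=y-\Pi(y-z)$. By [4],

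$$\begin{gathered}\Pi(s)=(\lambda_1)_+c^1+(\lambda_2)_+c^2\quad\text{in each block},\\ \Phi(w)=0\iff\mathcal K\ni y\perp z\in\mathcal K.\end{gathered}\tag{2.1}$$

The feasible set of (1.1) is therefore $\mathcal F=\{w\in\Omega\mid\Phi(w)=0\}$, where

$$\Omega:=\{w\mid Ax\le b,\ z=Nx+My+q\}.$$

### 2.2 Nondegeneracy and B-Stationary Points

Let $S$ be the open set of vectors in $\mathbb R^m$ whose $2\ell$ spectral values are all nonzero. Near a point of $S$, each block of $\Pi(s)$ is given by one of the formulas $s^i$, $0$ and $\lambda_2c^2$. The last occurs when $\lambda_1<0<\lambda_2$, which forces $s_2\ne0$. Hence $\Pi$ is continuously differentiable on $S$.

**Definition 2.1.** A point $w$, feasible or not, is *nondegenerate* if $y-z\in S$, that is, if

$$y^i-z^i\notin\operatorname{bd}(\mathcal K^{m_i}\cup-\mathcal K^{m_i})\qquad(i=1,\dots,\ell).\tag{2.2}$$

In [13, Theorem 6.1] this hypothesis is written as $y-z\notin\operatorname{bd}(\mathcal K\cup-\mathcal K)$, which is exactly (2.2) when $\ell=1$. When $\ell>1$, the blockwise meaning (2.2) is the one used there: the proofs reduce to a single block, and the hypothesis is identified at feasible points with the blockwise condition of [13, Definition 3.1]. Section 6 shows that the statement would be false if the boundary were taken for the whole product.

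**Definition 2.2.** A point $\bar w\in\mathcal F$ is *B-stationary* if

$$\nabla f(\bar w)^\top(w-\bar w)\ge o(\|w-\bar w\|)\qquad\text{as }w\to\bar w,\ w\in\mathcal F.\tag{2.3}$$

This says that $-\nabla f(\bar w)$ lies in the regular normal cone to $\mathcal F$ at $\bar w$, which is contained in the limiting normal cone [10, Definition 6.3]. Thus (2.3) gives B-stationarity in the sense of [13, Definition 3.3] with either cone.

## 3 Smoothing Function of Natural Residual

Fix a Chen–Mangasarian function, that is, a differentiable convex function $\hat g:\mathbb R\to\mathbb R_+$ with

$$\lim_{a\to-\infty}\hat g(a)=0,\qquad\lim_{a\to\infty}(\hat g(a)-a)=0,\qquad0<\hat g'<1.\tag{3.1}$$

For $\mu>0$, define $\Pi_\mu(s)$ in each block as $\mu\hat g(\lambda_1/\mu)c^1+\mu\hat g(\lambda_2/\mu)c^2$. Put $\Pi_0:=\Pi$ and

$$\Phi_\mu(w):=y-\Pi_\mu(y-z)\qquad(\mu\ge0).$$

**Lemma 3.1.** *There is a probability measure $\nu$ on $\mathbb R$, without atoms and with $\int|t|\,d\nu(t)=2\hat g(0)$, such that*

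$$\Pi_\mu(s)=\int\Pi(s-\mu te)\,d\nu(t)\qquad(\mu\ge0,\ s\in\mathbb R^m).\tag{3.2}$$

*Proof.* Since $\hat g$ is convex and differentiable, $\hat g'$ is continuous and nondecreasing. It tends to $0$ at $-\infty$ and to $1$ at $+\infty$, by (3.1) and the inequalities $\hat g(a)-\hat g(a-1)\le\hat g'(a)\le\hat g(a+1)-\hat g(a)$. So $\hat g'$ is the distribution function of a probability measure $\nu$ without atoms. Tonelli's theorem and (3.1) give

$$\int(a-t)_+\,d\nu(t)=\int_{-\infty}^a\hat g'=\hat g(a),\qquad\int t_+\,d\nu(t)=\int_0^\infty(1-\hat g')=\hat g(0).$$

Taking $a=0$ and adding yields $\int|t|\,d\nu=2\hat g(0)$.

For $\mu>0$, the first identity gives $\mu\hat g(\lambda/\mu)=\int(\lambda-\mu t)_+\,d\nu(t)$. Subtracting $\mu te$ from $s$ lowers every spectral value by $\mu t$ and leaves the spectral vectors unchanged. Hence (3.2) follows from (2.1). The case $\mu=0$ is trivial. □

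**Proposition 3.2.**

(a) *The map $(\mu,w)\mapsto\Phi_\mu(w)$ is continuous for $\mu\ge0$. There is a constant $\kappa$ such that $\|\Phi_\mu(w)-\Phi_{\tilde\mu}(w)\|_1\le\kappa|\mu-\tilde\mu|$ for all $w$ and all $\mu,\tilde\mu\ge0$.*

(b) *If $\mu>0$ or $w$ is nondegenerate, then $\Phi_\mu$ is differentiable at $w$. The Jacobian $\Phi_\mu'(w)$ is continuous on the set of such pairs $(\mu,w)$.*

*Proof.* By (3.2) and nonexpansiveness,

$$\|\Pi_\mu(s)-\Pi_{\tilde\mu}(\tilde s)\|\le\|s-\tilde s\|+2\hat g(0)\|e\|\,|\mu-\tilde\mu|,$$

which proves (a).

For (b), suppose that $\mu>0$ or $s\in S$. Then $s-\mu te\in S$ for all but at most $2\ell$ values of $t$, and hence for $\nu$-almost every $t$. The difference quotients of $\Pi$ are bounded by $1$, so dominated convergence allows us to differentiate (3.2):

$$\Pi_\mu'(s)=\int\Pi'(s-\mu te)\,d\nu(t).$$

Since $\Pi'$ is continuous and bounded by $1$ on the open set $S$, dominated convergence also shows that this integral is continuous on the set of such pairs $(\mu,s)$. □

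## 4 Algorithm

We recall the method of [13]. At an iterate $w^k\in\Omega$, put

$$r^k:=\Phi_{\mu_k}(w^k),\qquad J_k:=\Phi_{\mu_k}'(w^k).$$

Given a symmetric positive definite matrix $B_k$, the direction $d^k=(dx^k,dy^k,dz^k)$ solves

$$\begin{array}{ll}\underset{d}{\text{Minimize}}&\nabla f(w^k)^\top d+\tfrac12d^\top B_kd\\ \text{subject to}&w^k+d\in\Omega,\quad r^k+J_kd=0.\end{array}\tag{4.1}$$

Its multipliers $(\eta^k,u^k,v^k)$ satisfy

$$\begin{gathered}\nabla f(w^k)+B_kd^k+J_k^\top v^k+(N\ \ M\ \ {-I})^\top u^k+(A\ \ 0\ \ 0)^\top\eta^k=0,\\ 0\le\eta^k\perp b-A(x^k+dx^k)\ge0.\end{gathered}\tag{4.2}$$

Steps are measured with the penalty function $\theta_{\mu,\alpha}(w):=f(w)+\alpha\|\Phi_\mu(w)\|_1$.

**Algorithm 1** ([13]).

**Step 0:** Fix $\delta,\mu_0,\alpha_{-1}>0$ and $\beta,\rho,\sigma\in(0,1)$. Take $w^0\in\Omega$ and a symmetric positive definite $B_0$, and set $k:=0$.

**Step 1:** Compute $d^k$ and $(\eta^k,u^k,v^k)$ from (4.1).

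**Step 2:** If $d^k=0$ or $\alpha_{k-1}\ge\|v^k\|_\infty+\delta$, keep $\alpha_k:=\alpha_{k-1}$. Otherwise put $\alpha_k:=\max\{\|v^k\|_\infty+\delta,\ \alpha_{k-1}+2\delta\}$. With $\Delta_k:=\theta_{\mu_k,\alpha_k}'(w^k;d^k)$, let $\tau_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

$$\theta_{\mu_k,\alpha_k}(w^k+td^k)\le\theta_{\mu_k,\alpha_k}(w^k)+\sigma t\Delta_k.\tag{4.3}$$

Put $w^{k+1}:=w^k+\tau_kd^k$.

**Step 3:** Put $\mu_{k+1}:=\beta\mu_k$, choose a symmetric positive definite $B_{k+1}$, increase $k$ by one and go to Step 1.

We omit the stopping test, since the theorem concerns infinite sequences. When $d^k=0$, Step 2 gives $\tau_k=1$ and $w^{k+1}=w^k$, in agreement with [13]. All iterates lie in $\Omega$ because $\Omega$ is convex. The Cartesian $P_0$ property of $M$, used in [13] to guarantee that (4.1) is solvable, is not a hypothesis of the convergence theorem and will not be needed.

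Suppose that $\mu\ge0$, that $\Phi_\mu$ is differentiable at $w$, and that $\Phi_\mu(w)+\Phi_\mu'(w)d=0$. Then $\Phi_\mu(w+td)=(1-t)\Phi_\mu(w)+o(t)$, and therefore

$$\theta_{\mu,\alpha}'(w;d)=\nabla f(w)^\top d-\alpha\|\Phi_\mu(w)\|_1.\tag{4.4}$$

**Proposition 4.1.** *For every $k$,*

$$\big(\nabla f(w^k)+B_kd^k+J_k^\top v^k\big)^\top(w-w^k-d^k)\ge0\qquad(w\in\Omega),\tag{4.5}$$

$$\nabla f(w^k)^\top d^k+(d^k)^\top B_kd^k\le(v^k)^\top r^k,\tag{4.6}$$

$$\Delta_k\le-(d^k)^\top B_kd^k.\tag{4.7}$$

*Proof.* Multiply the equation in (4.2) by $w-w^k-d^k$. The term containing $u^k$ vanishes, and the term containing $\eta^k$ equals $(\eta^k)^\top(Ax-b)\le0$. This proves (4.5). Taking $w=w^k$ and using $J_kd^k=-r^k$ gives (4.6).

Step 2 ensures that $\alpha_k\ge\|v^k\|_\infty$ unless $d^k=0$, in which case $r^k=0$. In both cases $(v^k)^\top r^k\le\alpha_k\|r^k\|_1$, so (4.7) follows from (4.4) and (4.6). □

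In particular, the line search is finite.

## 5 Convergence Analysis

Let $D_k$ be the Jacobian of the equality constraints with respect to $(y,z)$:

$$D_k:=\begin{pmatrix}M&-I\\ \partial_y\Phi_{\mu_k}(w^k)&\partial_z\Phi_{\mu_k}(w^k)\end{pmatrix}.$$

The following are the hypotheses of [13].

**Assumption 1.** There are constants $\gamma_1,\gamma_2,c>0$ such that:

(a) the sequence $\{w^k\}$ is bounded;

(b) $\gamma_1\|d\|^2\le d^\top B_kd\le\gamma_2\|d\|^2$ for all $d$ and $k$;

(c) $\|D_k^{-1}\|\le c$ for all $k$.

**Lemma 5.1.** *Under Assumption 1, the sequences $\{d^k\}$ and $\{v^k\}$ are bounded, $\alpha_k$ equals a constant $\alpha$ for all large $k$, and $\tau_k\Delta_k\to0$.*

*Proof.* The last $2m$ rows of the equation in (4.2) say that $-D_k^\top\binom{u^k}{v^k}$ consists of the last $2m$ entries of $\nabla f(w^k)+B_kd^k$. Hence

$$\|v^k\|\le c\big(\|\nabla f(w^k)\|+\gamma_2\|d^k\|\big).$$

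The vectors $\nabla f(w^k)$ and $r^k$ are bounded by continuity. So (4.6) gives $\gamma_1\|d^k\|^2\le C(1+\|d^k\|)$ for some constant $C$. Thus $\{d^k\}$ is bounded, and then so is $\{v^k\}$.

The penalty parameter changes only while it is below $\sup_k\|v^k\|_\infty+\delta$, and each change raises it by at least $2\delta$. It is therefore eventually constant.

For large $k$, (4.3) and Proposition 3.2(a) give

$$-\sigma\tau_k\Delta_k\le\theta_{\mu_k,\alpha}(w^k)-\theta_{\mu_{k+1},\alpha}(w^{k+1})+\alpha\kappa(\mu_k-\mu_{k+1}).$$

The left side is nonnegative by (4.7). The right side telescopes, and $\theta_{\mu_k,\alpha}(w^k)\ge f(w^k)$ is bounded below. Hence $\sum_k\tau_k|\Delta_k|<\infty$. □

**Theorem 5.2** ([13, Theorem 6.1]). *Let $\{w^k\}$ be generated by Algorithm 1, and let Assumption 1 hold. Then every accumulation point $\bar w$ of $\{w^k\}$ that satisfies the nondegeneracy condition (2.2) is a B-stationary point of (1.1).*

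*Proof.* By Lemma 5.1, there is a subsequence along which $\alpha_k=\alpha$ and $(w^k,d^k,v^k)\to(\bar w,\bar d,\bar v)$. All limits below are taken along it. Proposition 3.2 gives $r^k\to\Phi(\bar w)$ and $J_k\to\bar J:=\Phi'(\bar w)$, so

$$\Phi(\bar w)+\bar J\bar d=0.\tag{5.1}$$

Formula (4.4) therefore applies at the limit as well as at the iterates. Together with (4.7), it yields

$$\Delta_k\to\bar\Delta:=\theta_{0,\alpha}'(\bar w;\bar d)\le-\gamma_1\|\bar d\|^2.$$

Suppose that $\bar d\ne0$. Then $\bar\Delta<\sigma\bar\Delta$, so some fixed $t\in\{1,\rho,\rho^2,\dots\}$ satisfies

$$\theta_{0,\alpha}(\bar w+t\bar d)<\theta_{0,\alpha}(\bar w)+\sigma t\bar\Delta.$$

By Proposition 3.2(a), this same $t$ satisfies (4.3) for all large $k$ in the subsequence. Hence $\tau_k\ge t$, and $\tau_k\Delta_k\le t\Delta_k\to t\bar\Delta<0$. This contradicts Lemma 5.1, so $\bar d=0$.

Now (5.1) gives $\Phi(\bar w)=0$. Since $\Omega$ is closed, $\bar w\in\mathcal F$. The matrices $B_k$ are bounded, so the limit of (4.5) is

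$$\nabla f(\bar w)^\top(w-\bar w)\ge-\bar v^\top\bar J(w-\bar w)\qquad(w\in\Omega).$$

For $w\in\mathcal F$ we have $\Phi(w)=\Phi(\bar w)=0$, and hence $\bar J(w-\bar w)=o(\|w-\bar w\|)$. This proves (2.3). □

## 6 An Example

This section is not used in the proof. It shows that, when $\ell>1$, (2.2) cannot be replaced by the condition $\bar y-\bar z\notin\operatorname{bd}(\mathcal K\cup-\mathcal K)$ taken literally for the whole product.

Let $n=1$, $\mathcal K=\mathcal K^2\times\mathcal K^2$, $A=0$, $b=0$, and

$$M=I,\qquad N=(1,0,0,0)^\top,\qquad q=(0,0,0,1)^\top,\qquad f(x,y)=-x-2y_1.$$

Use $\hat g(a)=(a+\sqrt{a^2+4})/2$, $B_k=I$ and $w^0=(0,0,q)$. On $\Omega$ we have $\Phi_\mu(w)=y-\Pi_\mu(-Nx-q)$. The first block of $\Pi_\mu(-Nx-q)$ is $(\mu\hat g(-x/\mu),0)$, and the second does not depend on $x$.

Suppose that $x^k=0$. Since $\hat g'(0)=1/2$, the constraints of (4.1) read

$$dy=-r^k-\tfrac12N\,dx,\qquad dz=-r^k+\tfrac12N\,dx.$$

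The objective of (4.1) is then a constant plus $\frac34(dx)^2$, so $dx^k=0$. The penalty function is affine on the segment from $w^k$ to $w^k+d^k$, so $\tau_k=1$. By induction, $x^k=0$ and $y^{k+1}=\Pi_{\mu_k}(-q)$ for all $k$. Therefore

$$w^k\to\bar w=\big(0,\ \Pi(-q),\ \Pi(-q)+q\big).$$

With $G_k:=\Pi_{\mu_k}'(-q)$, we have $\|G_k\|\le1$ and

$$D_k=\begin{pmatrix}I&-I\\ I-G_k&G_k\end{pmatrix},\qquad D_k^{-1}=\begin{pmatrix}G_k&I\\ G_k-I&I\end{pmatrix}.$$

Thus Assumption 1 holds. Moreover, $\bar y-\bar z=-q$ lies outside the closed set $\mathcal K\cup-\mathcal K$, and so it is not on its boundary.

However, $\mathcal F$ consists of two half-lines issuing from $\bar w$, corresponding to $x\ge0$ and $x\le0$, and $f=-|x|$ on $\mathcal F$. Every regular normal to $\mathcal F$, and hence every limiting normal, has a nonpositive inner product with at least one of the directions of these half-lines. The vector $-\nabla f(\bar w)$ has a positive inner product with both. So $\bar w$ is not B-stationary with either normal cone. Condition (2.2) fails here in the first block.

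## 7 Conclusion

We have reproved that, under Assumption 1, every blockwise nondegenerate accumulation point of the smoothing SQP method of [13] is B-stationary. Beyond (2.1), the geometry of the cone enters only through Proposition 3.2, which follows from the averaging formula (3.2). The proof uses the update of $\mu_k$ only through the fact that it decreases to zero, so it applies unchanged to any positive nonincreasing sequence with that limit.
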